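# Measuring Semantic Drift: A Tree-Packing Distance for Multi-hop Reasoning Under Linguistic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain of facts extracted from text grows less trustworthy as it lengthens, and more trustworthy as it is corroborated. We ask for the exchange rate between these two effects. We work in the meaning–language model of Khashabi et al. (2019), with $N$ words, a constant number of words per meaning, and spurious edges of density $N^{-\alpha+o(1)}$, $0<\alpha\le1$. The answer is a pseudometric $\delta\in[0,1]$, the *drift*, defined from the Nash-Williams–Tutte condition for packing spanning trees. For every meaning graph of degree $N^{o(1)}$, and at any number of hops, the queries that a reasoner informed of the true graph can narrow down to $N^{\theta+o(1)}$ candidates are those of drift at most $\theta+o(1)$, up to $o(N)$ free hints. For bounded degrees, an explicit reasoner that is told neither the graph nor any hints does equally well whenever the clusters of zero drift stay small. Finally, for fixed $d$ and for $\alpha$ irrational or equal to 1, we determine the optimal worst-case separation in the $d$-hop connectivity problem. The value is exact when the synonyms of the query words are given, and otherwise accurate to a term exponentially small in the number of synonyms.

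## 1 Introduction

Systems that answer questions by chaining facts must decide how far to trust a chain. The loss of relevance along a chain is known as *semantic drift*. Khashabi et al. (2019) proposed a model in which to study it. A hidden *meaning graph* is expressed as a *linguistic graph*, in which each meaning has several words, some true edges are missing, and some edges are spurious.

Their connectivity algorithm measures the shortest-path distance between two words. They remark that distance can be a poor indicator, and mention disjoint paths and clustering as alternatives. This leaves a natural question: **which notion of closeness between words should a reasoner use, and how much does a given degree of closeness tell it?**

Their results do not reach this question. The possibility theorem needs a spurious-edge density below $1/n$, where $n$ is the number of meanings. The impossibility theorems need about $\log n$ hops. Neither applies to a five-hop query when each word has many spurious neighbors.

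**Contributions.** Throughout, the number of words per meaning is constant and the noise density is $N^{-\alpha+o(1)}$.

**1. A Measure of Drift.** We define a pseudometric on words and a reasoner that ranks candidates by it. For degrees $N^{o(1)}$, a small piece of evidence with drift $\delta$ puts the answer among the top $N^{\delta+o(1)}$ candidates (Theorem 1).

**2. Matching Limits.** For every meaning graph of degree $N^{o(1)}$, drift characterizes what a reasoner informed of the true graph can achieve, up to $o(N)$ hints (Theorem 2). For bounded degrees and small clusters, our reasoner matches this without such help (Theorem 3).

**3. The Connectivity Problem.** For fixed $d$, degrees $N^{o(1)}$, and $\alpha$ irrational or equal to 1, we compute the best separation over all algorithms, up to the value of knowing the query words' synonyms (Theorem 4).

## 2 Overview of the Approach

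**(A) Degrees of freedom.** Suppose we try to explain away a piece of evidence. We cut it into parts, claim that the parts are unrelated, and blame noise for the edges between them. Each additional part could have come from about $N$ places, and each blamed edge costs a factor $N^{-\alpha}$. For a multigraph $F$, this suggests the *deficiency*
$$
D(F)=\max_{\mathcal P}\ \big(|\mathcal P|-1-\alpha\, e(\mathcal P)\big).
$$
Here $\mathcal P$ ranges over partitions of the vertices, and $e(\mathcal P)$ counts the edges between different parts. When $1/\alpha$ is an integer, $D(F)=0$ exactly when $F$ has $1/\alpha$ edge-disjoint spanning trees (Nash-Williams, 1961; Tutte, 1961).

**(B) Drift.** The reasoner chooses which evidence to present, so we define
$$
\delta_F(u,v)=\min_{U\ni u,v} D(F[U]).
$$
We call $U$ a *witness*. We write $\delta^k_F$ for the minimum over witnesses with at most $k$ vertices. The parts of an optimal partition of $F$ with the fewest parts are its *blocks*. They are the classes of vertices at drift zero from each other.

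### 2.1 Example

Let $\alpha=0.6$. The edge *spoon–metal* has drift $0.4$. The chain *spoon–metal–conductor* has drift $0.8$. A second chain through *steel* lowers this to $0.6$. If *metal* and *steel* are also joined, the drift falls to $0$.

## 3 Related Work

The model and the connectivity problem are due to Khashabi et al. (2019). We use their definitions but none of their theorems. Work on connectivity with noisy queries (Fotakis et al., 2022; Gu et al., 2025) allows repeated queries, whereas we see one noisy graph.

The deficiency is classical. It can be computed in polynomial time (Cunningham, 1985), and it counts degrees of freedom in body–bar frameworks (Tay, 1984). Weighing vertices against $\alpha$ times edges underlies the rigid and safe extensions of Shelah and Spencer (1988).

The closest statistical work concerns planted subgraphs (Mossel et al., 2023; Huleihel, 2026). Lee et al. (2025) determine the edge-recovery curve of any planted graph with $v$ vertices and $\omega(v\log v)$ edges. For sparser graphs they give a variational formula, tight up to constant factors. In graph alignment, Du (2025) and Vassaux (2026) describe the recoverable vertices through balanced loads. These works concern edges or vertices. Ours concerns pairs at any distance in an arbitrary sparse spanning graph, and finds the exponent of the list size even when recovery is impossible.

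Our proofs use the planting trick (Achlioptas and Coja-Oghlan, 2008). They also use greedy conditioning, in the spirit of pinning lemmas (Coja-Oghlan et al., 2018) and spread families (Alweiss et al., 2021).

## 4 The Meaning-Language Model

The meaning graph $G_M$ has $n$ nodes. Each meaning $m$ has a set $\mathcal O(m)$ of $\lambda$ words, called synonyms, and $N=\lambda n$. Let $\mathcal B(k)$ be the largest size of a ball of radius $k$ in $G_M$.

As in the original model, reasoners do not distinguish relation edges from similarity edges. Write $x\oplus y=x+y-xy$. Each unordered pair of words is joined independently, with probability

- $1-\varepsilon_+$ if the words are synonyms,
- $p_+\oplus\varepsilon_-$ if their meanings are adjacent,
- $q=p_-\oplus\varepsilon_-$ otherwise.

We fix $\lambda\ge1$, $p_+,\varepsilon_+\in(0,1)$ and $\alpha\in(0,1]$, and let $n\to\infty$ with $q=N^{-\alpha+o(1)}$.

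Equivalently, the linguistic graph is $Y=X\cup Z$, where $Z\sim G(N,q)$ is the noise. The independent graph $X$ of *true edges* joins synonyms with probability $1-\varepsilon_++o(1)$, joins words of adjacent meanings with probability $p_++o(1)$, and has no other edges.

Words receive their names from a uniformly random bijection $\pi$ onto $[N]$, and the reasoner observes $\pi(Y)$.

## 5 Reasoning Setup: Ranking and Testing

**Ranking.** A *query* is an ordered pair $(u,v)$ of distinct words. A reasoner outputs a list of names for each name. It *answers* $(u,v)$ if $\pi(v)$ is on the list of $\pi(u)$. This is the usual hits-at-$K$ criterion.

An *informed* reasoner knows $X$ and the query set $Q$, but not $\pi$. It also receives $o(N\log N)$ bits of advice, which may depend arbitrarily on $\pi$ and $Y$. This is enough to give away $o(N)$ answers.

The *drift reasoner* knows only $N$, $q$ and a bound on ball sizes. It sorts candidates by $\delta^k_Y$, computed with a weight slightly below $\alpha$. It runs in polynomial time for constant $k$.

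**Testing.** In the $d$-connectivity problem we are given the names of two words $w,w'$. Their meanings $m,m'$ are either joined by a path of length $d$ (hypothesis $h_1$) or disconnected (hypothesis $h_2$). The *separation* of a test is its smallest acceptance probability under $h_1$ minus its largest under $h_2$.

## 6 Main Results (Informal)

Formal statements and all proofs are in the Supplemental Material. We begin with what drift guarantees.

> **Theorem 1 (Possibility; informal).** If $G_M$ has degree $N^{o(1)}$ and $k$ is constant or grows slowly, the drift reasoner ranks $w'$ among the top $N^{\delta^k_X(w,w')+o(1)}$ candidates for $w$, with high probability.

The next result holds for each meaning graph separately, and it places no bound on the number of hops. Write $X/J$ for $X$ with every pair in $J$ identified.

> **Theorem 2 (Characterization; informal).** Suppose each word lies in $N^{o(1)}$ true edges and queries. Informed reasoners can answer a set of queries with lists of size $N^{\theta+o(1)}$ if and only if those queries have drift at most $\theta+o(1)$ in $X/J$, for some set $J$ of $o(N)$ pairs.

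The proof also quantifies the symbol-grounding problem. For a known meaning graph of bounded degree, the entropy left in the assignment of meanings to names is $\mathbb E[D(X)]\log N+o(N\log N)$.

The extra information is often worth nothing.

> **Theorem 3 (Optimality; informal).** Suppose degrees are bounded and the blocks of $X$ stay small at some weight above $\alpha$. Then the drift reasoner answers all but $o(N)$ of the queries that any informed reasoner answers, with lists longer by a factor $N^{o(1)}$.

Finally, we return to the original criterion.

> **Theorem 4 (Connectivity; informal).** Fix $d$, and let $\alpha$ be irrational or equal to 1. Over meaning graphs of unbounded but subpolynomial degree, the best separation is within $(d+1)e^{-\Omega(\lambda)}+o(1)$ of
> $$\mathbb P\Big[\sum_{i=1}^d(1-\alpha K_i)_+<1\Big],\qquad K_i\sim\mathrm{Bin}(\lambda^2,p_+)\text{ independent}.$$
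> If the synonyms of the query words are given, the limit is exactly the probability that the ends of the chain have drift below 1.

Here $K_i$ is the number of true edges supporting hop $i$. Each hop spends $(1-\alpha K_i)_+$ from a total budget of 1.

## 7 Worked Illustration

The following values for $\alpha=0.6$ come directly from the definition.

| Evidence joining two words | Drift |
|---|---|
| One edge | 0.4 |
| One two-hop path | 0.8 |
| Two disjoint two-hop paths | 0.6 |
| Any number of disjoint three-hop paths | 1 |
| A strip of two or more triangles, of any length | 0 |

The fourth row can have short distance, a large minimum cut and small effective resistance, yet its drift is maximal. The fifth can have long distance, a cut of two edges and large resistance, yet its drift is zero. None of these three familiar statistics orders evidence as drift does.

The loss from using distance can be total. Let $\alpha$ be irrational and $\ell=\lceil1/(1-\alpha)\rceil$, with degrees $N^{o(1)}$. With high probability the noise graph has diameter at most $\ell$ (Bollobás, 1981). Theorem 1′(i) below, with $k=\ell$, excludes shorter paths between words whose meanings are at least $\ell$ apart. So for fixed $d\ge\ell$, every distance-based test has separation $o(1)$. By Theorem 4, the separation of the drift test tends to 1 as $\lambda$ grows.

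## 8 Implications and Practical Lessons

Within this model there are two lessons. First, corroboration should be local. Parallel chains that are individually too long give no reduction in drift, while cross-links between them can remove it.

Second, reasoning does not require grounding. If the meaning graph consists of many copies of one small, dense graph, almost no word can be assigned its meaning. Yet two words in the same block are related at drift zero.

The results have limits. The ranking theorems determine exponents only. Our optimality results exclude hubs of polynomial degree. For $\lambda\ge2$, Theorem 4 leaves a gap of size $e^{-\Omega(\lambda)}$ when synonyms are not given.

## 9 Conclusion

For sparse meaning graphs under polynomial noise, one tree-packing quantity governs the rank of an answer, the accuracy of connectivity testing, and the entropy of the lexicon. It remains open to find its analogue for graphs with hubs, and to search large witnesses efficiently.

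## References

- D. Achlioptas and A. Coja-Oghlan. 2008. Algorithmic barriers from phase transitions. *FOCS*.
- R. Alweiss, S. Lovett, K. Wu, and J. Zhang. 2021. Improved bounds for the sunflower lemma. *Ann. of Math.* 194.
- B. Bollobás. 1981. The diameter of random graphs. *Trans. AMS* 267.
- A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová. 2018. Information-theoretic thresholds from the cavity method. *Adv. Math.* 333.
- W. Cunningham. 1985. Optimal attack and reinforcement of a network. *J. ACM* 32.
- H. Du. 2025. Optimal recovery of correlated Erdős–Rényi graphs. arXiv:2502.12077.
- D. Fotakis, E. Gergatsouli, C. Pipis, M. Stouras, and C. Tzamos. 2022. Graph connectivity with noisy queries. arXiv:2208.10423.
- Y. Gu, X. Li, and Y. Xu. 2025. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632.
- W. Huleihel. 2026. Recovery of planted subgraphs. arXiv:2607.00897.
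- D. Khashabi, E. Sadeqi Azer, T. Khot, A. Sabharwal, and D. Roth. 2019. On the possibilities and limitations of multi-hop reasoning under linguistic imperfections. arXiv:1901.02522.
- D. Lee, F. Pernice, A. Rajaraman, and I. Zadik. 2025. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.
- E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun, and I. Zadik. 2023. Sharp thresholds in inference of planted subgraphs. *COLT*.
- C. Nash-Williams. 1961. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.* 36.
- S. Shelah and J. Spencer. 1988. Zero-one laws for sparse random graphs. *J. AMS* 1.
- T.-S. Tay. 1984. Rigidity of multi-graphs I. *J. Combin. Theory B* 36.
- W. Tutte. 1961. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.* 36.
- L. Vassaux. 2026. Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948.

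---

# Supplemental Material

## A Definitions: Blocks and Drift

"With high probability" (w.h.p.) means with probability $1-o(1)$. Identifying vertices keeps parallel edges. Partitions of $F/J$ are therefore the partitions of $F$ that separate no pair of $J$, and $D(F/J)\le D(F)$.

The trivial partition has value 0. So $D\ge0$, and an optimal partition has $e(\mathcal P)\le|V(F)|/\alpha$. A disconnected graph has $D\ge1$. Taking $U=\{u,v\}$ gives $\delta_F(u,v)\le1$.

For a set $W$ of blocks, let $e(W)$ count the edges between distinct blocks of $W$, and put $g(W)=|W|-1-\alpha e(W)$.

**Lemma A.1.**

(a) $g(W)>0$ whenever $|W|\ge2$.

(b) $\delta_F(u,v)=D(F)-D(F/uv)=\min g(W)$, where $W$ ranges over sets containing the blocks of $u$ and $v$.

(c) Adding edges or identifying vertices never increases drift, and $\delta_F$ is a pseudometric.

*Proof.* Merging the blocks of $W$ gives a partition of value $D(F)-g(W)$. Since the block partition is optimal with fewest parts, this proves (a). It also gives $D(F)-D(F/uv)\le\min g(W)$.

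For any $U\ni u,v$, partition $U$ by its intersections with the blocks. This shows $D(F[U])\ge\min g(W)$, and so $\min g(W)\le\delta_F(u,v)$.

Now take an optimal partition of $F/uv$, and let $U$ be its part containing $u$ and $v$. Refining $U$ optimally gives
$$D(F)\ge D(F/uv)+D(F[U])\ge D(F/uv)+\delta_F(u,v).$$
The three inequalities together prove (b).

Adding edges lowers the value of every partition. After an identification, any partition of the image of $U$ pulls back to a partition of $U$ with the same number of parts and no more crossing edges. This proves monotonicity. Finally,
$$\delta_F(u,v)\le D(F)-D(F/\{ux,xv\})=\delta_F(u,x)+\delta_{F/ux}(x,v)\le\delta_F(u,x)+\delta_F(x,v).\qquad\square$$

By (b) and (c), identifying pairs of drift zero changes neither $D$ nor any drift.

## B Main Results (Formal)

**Theorem 1′.** Let $k\ge2$ and $b\ge\lambda\mathcal B(k)$, and suppose $a:=-\log_N(k^2b^2q)>0$. Let $\hat\delta$ be $\delta_Y^k$ computed with weight $a$ in place of $\alpha$. The following hold conditionally on $X$.

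(i) If the meanings of $w,v$ are disconnected or at distance at least $k$, then $\mathbb P[\hat\delta(w,v)\le\theta]\le kN^{\theta-1}$ for all $\theta\in[0,1)$.

(ii) Suppose $G_M$ has maximum degree at most $\Delta=N^{o(1)}$ and $b=\lambda(\Delta+1)^k$. Let $k$ be constant or tend to infinity slowly enough. For each pair $w,w'$, w.h.p. at most $N^{\delta^k_X(w,w')+o(1)}$ words $v$ satisfy $\hat\delta(w,v)\le\hat\delta(w,w')$.

In Theorems 2′ and 3′(i) we condition on $X$, which may be any sequence of graphs meeting the hypotheses.

**Theorem 2′.** Suppose each word lies in at most $\Delta=N^{o(1)}$ edges of $X$ and at most $\Delta$ queries of $Q$. Let $\theta=\theta_n\in[0,1]$.

(i) For every informed reasoner with lists of size at most $N^\theta$, w.h.p. there is a set $J\subseteq Q$ with $|J|=o(N)$ such that every answered query has $\delta_{X/J}\le\theta+o(1)$.

(ii) For every set $J_0$ of $o(N)$ pairs, some informed reasoner with lists of size $N^{\theta+o(1)}$ w.h.p. answers every query with $\delta_{X/J_0}\le\theta$.

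(iii) Let $G_M$ be known and of bounded degree, with $X$ random and unknown. Given $\pi(Y)$, the map from names to meanings has entropy $\mathbb E[D(X)]\log N+o(N\log N)$.

Say that $X$ has *small blocks* if there is a fixed $\alpha^+>\alpha$ with the following property. For every $K_n\to\infty$, only $o(N)$ words lie in blocks of more than $K_n$ words, where blocks are computed with weight $\alpha^+$. This holds, for example, if the components of $X$ have bounded size.

**Theorem 3′.** Let $G_M$ have bounded degree, and let $k\to\infty$ slowly enough.

(i) Suppose $X$ has small blocks and each word lies in boundedly many queries. For any informed reasoner with lists of size $N^\theta$, the drift reasoner with lists of size $N^{\theta+o(1)}$ w.h.p. answers all but $o(N)$ of the queries that the informed reasoner answers.

(ii) Fix a finite meaning graph $H$, two of its words $w,w'$, and $\theta\in[0,1)$. Let $X_H$ be its true graph and $R_H=\lim\mathbb P[\delta_{X_H}(w,w')\le\theta]$. In every meaning graph containing $H$, the drift reasoner answers $(w,w')$ with probability at least $R_H-o(1)$, using lists of size $N^{\theta+o(1)}$. No reasoner with such lists guarantees more than $R_H+o(1)$ over these graphs.

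For the last result, let $C$ be the true graph of a path of $d$ meaning edges from $m$ to $m'$, with edge probabilities $1-\varepsilon_+$ and $p_+$. Obtain $\bar C$ by identifying $\mathcal O(m)$ to $w$ and $\mathcal O(m')$ to $w'$. Put
$$R=\mathbb P[\delta_C(w,w')<1],\qquad \bar R=\mathbb P[\delta_{\bar C}(w,w')<1],\qquad r=\mathbb P\big[D\big(G(\lambda,1-\varepsilon_+)\big)>0\big].$$

**Theorem 4′.** Fix $d\ge1$, and let $\alpha$ be irrational or equal to 1. Consider all meaning graphs of maximum degree at most $\Delta_n$, where $\Delta_n\to\infty$ and $\Delta_n=N^{o(1)}$. Let $\gamma_n$ be the best separation. Let $\bar\gamma_n$ be the best separation when the names in $\mathcal O(m)$ and in $\mathcal O(m')$ are also given. Then
$$\bar\gamma_n\to\bar R,\qquad R-o(1)\le\gamma_n\le\bar R+o(1).$$
Moreover $\bar R-R\le2r$, and both $R$ and $\bar R$ are within $(d+1)r$ of $\mathbb P[\sum_i(1-\alpha K_i)_+<1]$. For fixed $\alpha$ and $\varepsilon_+$ we have $r=e^{-\Omega(\lambda)}$, and $r=0$ when $\lambda=1$.

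In particular, for $\lambda=1$ the best separation tends to $p_+^d$ if $d(1-\alpha)<1$, and to $0$ otherwise.

## C Proofs: Possibility of Ranking by Drift

*Proof of Theorem 1′.* (i) Suppose $U$ is a witness with $|U|\le k$ and deficiency at most $\theta$ at weight $a$. Call two words *related* if their meanings are equal or adjacent, and partition $U$ into the components of this relation on $U$.

Words in one part have meanings at distance at most $k-1$. So $w$ and $v$ lie in different parts, and there are $j+2$ parts for some $0\le j\le k-2$. Every crossing edge belongs to $Z$. Since this partition has value at most $\theta$, there are at least $t=\lceil(j+1-\theta)/a\rceil$ crossing edges.

Choose one word from each of the $j$ parts avoiding $w$ and $v$. There are at most $N^j$ choices. These words, together with $w$ and $v$, determine a set of at most $kb$ words containing $U$. That set spans at least $t$ edges of $Z$ with probability at most
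$$(k^2b^2q)^t\le N^{-(j+1-\theta)}.$$
Multiplying by $N^j$ and summing over $j$ gives (i).

(ii) Let $\theta$ be $\delta_X^k(w,w')$ computed with weight $a$. Since $X\subseteq Y$, we have $\hat\delta(w,w')\le\theta$. By (i), the expected number of words $v$ with $\hat\delta(w,v)\le\theta$ is at most $b+kN^\theta$. This bound is trivial when $\theta=1$.

If $k$ grows slowly enough, then $b=N^{o(1)}$ and $k|a-\alpha|\to0$. Changing the weight from $\alpha$ to $a$ changes the deficiency of a graph on at most $k$ vertices by at most $k|a-\alpha|/\min(a,\alpha)$. So $\theta=\delta_X^k(w,w')+o(1)$, and Markov's inequality completes the proof. $\square$

## D Proofs: Capabilities and Limits of General Reasoning

Let $\mathcal E$ be the set of bijections $\sigma$ from words to names with $\sigma(X)\subseteq\pi(Y)$. The likelihood of the observation is the same for all $\sigma\in\mathcal E$ and zero for all others. Hence **given the observation, $\pi$ is uniform on $\mathcal E$.**

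Let $\mathcal J$ be the family of sets $J\subseteq Q$ with $|J|\le N$. Since $|Q|\le\Delta N$, we have $|\mathcal J|\le(e\Delta)^N=N^{o(N)}$. For $J\in\mathcal J$ put
$$\mathcal E_J=\{\sigma\in\mathcal E:\sigma(J)=\pi(J)\},$$
where the equality is between sets of ordered pairs. Note that $\mathcal E_\emptyset=\mathcal E$.

**Lemma D.1 (Counting explanations).** There is $\epsilon=\epsilon_n\to0$ such that w.h.p., simultaneously for all $J\in\mathcal J$,
$$N^{D(X/J)-\epsilon N}\le|\mathcal E_J|\le N^{D(X/J)+\epsilon N}.$$
Both $\epsilon$ and the failure probability are uniform in $X$ and $Q$.

*Proof. Upper bound.* By symmetry, take $\pi$ to be the identity. Let $\sigma$ satisfy $\sigma(J)=J$. Form the undirected graph $A_\sigma$ from the pairs of $J$ and those edges of $X$ that $\sigma$ maps into $X$. Let $\mathcal P$ be its partition into components, which separates no pair of $J$.

The edges of $X$ crossing $\mathcal P$ are mapped to distinct non-edges of $X$. Therefore $\mathbb P[\sigma\in\mathcal E]\le q^{e(\mathcal P)}$.

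To count such $\sigma$, choose a rooted spanning forest of $A_\sigma$. Each word is a root or has one of at most $2\Delta$ parents, so there are at most $(2\Delta+1)^N$ forests. The forest determines $\mathcal P$. Each root has at most $N$ images. Each other word has at most $2\Delta$ images once its parent is placed, because $\sigma$ maps $A_\sigma$ into $X\cup J$. Thus
$$\mathbb E|\mathcal E_J|\le(2\Delta+1)^{2N}\max_{\mathcal P}N^{|\mathcal P|}q^{e(\mathcal P)},$$
with the maximum over partitions of $X/J$.

A maximizer is at least as good as the trivial partition, so it has $e(\mathcal P)=O(N)$. Since $q=N^{-\alpha+o(1)}$, the right side is at most $N^{D(X/J)+o(N)}$. Apply Markov's inequality and a union bound over $\mathcal J$.

*Lower bound.* Let $\mathcal P$ be optimal for $X/J$, and let $X^\circ$ consist of the non-crossing edges of $X$. Let $\Gamma$ be the group of permutations of the words that preserve both $X^\circ$ and $J$.

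Put $K=\lfloor(\log N)^{1/3}\rfloor$. The number $M$ of parts with at most $K$ words is at least $|\mathcal P|-N/K$. Equipped with their edges and their pairs from $J$, these parts fall into at most $T=K4^{K^2}=N^{o(1)}$ isomorphism types. Parts of the same type can be permuted freely. If the types have multiplicities $M_\tau$, then
$$|\Gamma|\ge\prod_\tau M_\tau!\ge\frac{M!}{T^M}\ge N^M(eT)^{-N}\ge N^{|\mathcal P|-o(N)}.$$
Here we used $N^M/M!\le e^N$.

Now condition on $\pi(X^\circ)$ and $\pi(J)$. Then $\pi$ is uniform on a coset $\mathcal C$ of $\Gamma$. Let $\mu$ be the law of the union of $\pi(X^\circ)$ with $G(N,q)$. Given $\pi=\sigma$, the observation has law $\mu$ conditioned on containing the images under $\sigma$ of the $e(\mathcal P)$ crossing edges. Averaging over $\sigma\in\mathcal C$, its density with respect to $\mu$ is
$$\frac{|\mathcal E\cap\mathcal C|}{|\Gamma|\,q^{e(\mathcal P)}}.$$

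Under its own law, a density is below $t$ with probability at most $t$. Take $t=1/(N|\mathcal J|)$. Since $\mathcal E\cap\mathcal C\subseteq\mathcal E_J$ and $e(\mathcal P)\le N/\alpha$, with probability at least $1-t$ we have
$$|\mathcal E_J|\ge t\,|\Gamma|\,q^{e(\mathcal P)}\ge N^{D(X/J)-o(N)}.$$
A union bound over $\mathcal J$ finishes the proof. $\square$

*Proof of Theorem 2′(i).* Condition on the reasoner's internal randomness. Enlarge $\epsilon$, keeping $\epsilon\to0$, so that $e^2\Delta\le N^\epsilon$ and the advice takes at most $N^{\epsilon N}$ values.

Fix the observation. Call $\sigma\in\mathcal E$ *exceptional* if, for some advice value and some $J\in\mathcal J$, the following all hold:

1. every pair in $\sigma(J)$ is listed;
2. $D(X)-D(X/J)\ge\theta|J|+5\epsilon N$;
3. at most $N^{D(X/J)+\epsilon N}$ members $\tau$ of $\mathcal E$ have $\tau(J)=\sigma(J)$.

For a given advice value, at most $N^{1+\theta}$ pairs are listed. For a given $J$, the set $\sigma(J)$ therefore has at most $N^{(1+\theta)|J|}/|J|!\le e^NN^{\theta|J|}$ possible values. By conditions 2 and 3, the number of exceptional $\sigma$ is at most
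$$N^{\epsilon N}\cdot(e\Delta)^N\cdot e^N\cdot N^{D(X)-4\epsilon N}\le N^{D(X)-2\epsilon N}.$$

By Lemma D.1, w.h.p. $|\mathcal E|\ge N^{D(X)-\epsilon N}$, and this event depends only on the observation. Since $\pi$ is uniform on $\mathcal E$, w.h.p. it is not exceptional. The same lemma gives condition 3 for $\sigma=\pi$ and all $J$. Hence w.h.p. every $J\in\mathcal J$ consisting of answered queries satisfies
$$D(X)-D(X/J)<\theta|J|+5\epsilon N.\tag{1}$$

Start with $J=\emptyset$. While some answered query has drift greater than $\theta+\sqrt\epsilon$ in $X/J$, add it to $J$. Each step merges two distinct vertices, so $|J|<N$ throughout. By Lemma A.1(b), each step lowers $D(X/J)$ by more than $\theta+\sqrt\epsilon$. By (1), the process stops with $|J|\le5\sqrt\epsilon N$. $\square$

*Proof of Theorem 2′(ii).* Enlarge $\epsilon$ so that $|J_0|\le\epsilon N$. Let $Q_0$ be the set of queries with $\delta_{X/J_0}\le\theta$. For $J\subseteq Q_0$, identify the pairs of $J_0$ and then those of $J$, one at a time. Lemma A.1 gives
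$$D(X/J)\ge D(X/(J_0\cup J))\ge D(X)-\epsilon N-\theta|J|.$$

For a set $S$ of ordered pairs of names, let $\nu(S)$ be the fraction of $\sigma\in\mathcal E$ with $S\subseteq\sigma(Q_0)$. The reasoner can compute $\nu$. By Lemma D.1, w.h.p. every $S=\pi(J)$ with $J\subseteq Q_0$ and $|J|\le N$ satisfies
$$\nu(S)\ge|\mathcal E_J|/|\mathcal E|\ge N^{-\theta|S|-3\epsilon N}.\tag{2}$$

Start with $S=\emptyset$. While some $z\in\pi(Q_0)$ has $\nu(S\cup\{z\})<N^{-\theta-\sqrt\epsilon}\nu(S)$, add it to $S$. By (2), the process stops with $|S|\le3\sqrt\epsilon N$. Send $S$ as the advice, which takes $o(N\log N)$ bits.

For each name $x$, the reasoner lists every $y$ with
$$\nu(S\cup\{(x,y)\})\ge N^{-\theta-\sqrt\epsilon}\nu(S).$$
By the stopping rule, this answers all of $Q_0$. Each word lies in at most $\Delta$ queries, so $\sum_y\nu(S\cup\{(x,y)\})\le\Delta\nu(S)$. Each list therefore has at most $\Delta N^{\theta+\sqrt\epsilon}$ entries. $\square$

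*Proof of Theorem 2′(iii).* The entropy of $\pi$ given $X$ and $\pi(Y)$ is $\mathbb E\log|\mathcal E|$. Since $0\le\log|\mathcal E|\le N\log N$, Lemma D.1 shows that this is $\mathbb E[D(X)]\log N+o(N\log N)$. Forgetting $X$ changes it by at most the entropy of $X$, which is $O(N)$. Replacing $\pi$ by the map from names to meanings changes it by at most $n\log\lambda!=O(N)$. $\square$

## E Proofs: Optimality of the Drift Reasoner

We first show that a few identifications cannot propagate when blocks are small.

**Lemma E.1 (Locality).** Suppose $X$ has bounded degree and small blocks, $|J|=o(N)$, and $k\to\infty$. Then all but $o(N)$ words $u$ satisfy $\delta^k_X(u,v)=\delta_{X/J}(u,v)$ for every $v$.

*Proof.* In this proof, blocks are computed with weight $\alpha^+$. By Lemma A.1(a), every set $W$ of blocks satisfies $\alpha^+e(W)\le|W|$. Fix $\alpha'\in(\alpha,\alpha^+)$, and put $c=2/(1-\alpha/\alpha')$.

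Let $S_0$ consist of the blocks that touch $J$ or have more than $k/c$ words. Then $|S_0|\le2|J|+cN/k=o(N)$. Choose $S\supseteq S_0$ to minimize $|S|-\alpha'e(S)$. Then
$$(1-\alpha'/\alpha^+)|S|\le|S|-\alpha'e(S)\le|S_0|,$$
so $|S|=o(N)$. By minimality, every set $W$ of blocks disjoint from $S$ satisfies
$$\alpha'\big(e(S\cup W)-e(S)\big)\le|W|.\tag{3}$$

Because blocks are small, any $o(N)$ blocks contain $o(N)$ words. Because degrees are bounded, they are adjacent to $o(N)$ blocks. Iterating a bounded number of times, all but $o(N)$ words lie in blocks at distance more than $c$ from $S$ in the adjacency graph of blocks. Let $u$ be such a word.

Monotonicity gives $\delta_{X/J}\le\delta_X^k\le1$, so we may assume $\delta_{X/J}(u,v)<1$. Take an optimal witness $U$ in $X/J$, which is necessarily connected. Let $W$ be the set of blocks outside $S$ that meet $U$. Partition $U$ into its intersections with these blocks and, if nonempty, the remainder. By (3),
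$$1>D\big((X/J)[U]\big)\ge|W|-1-(\alpha/\alpha')|W|.$$
Hence $|W|<c$. Since $U$ is connected and contains $u$, it cannot reach $S$. So $U$ has at most $k$ words and is untouched by $J$, and it is a witness for $\delta_X^k$. $\square$

*Proof of Theorem 3′.* (i) By Theorem 2′(i) and Lemma E.1, w.h.p. all but $o(N)$ of the queries answered by the informed reasoner have $\delta_X^k\le\theta+o(1)$. By Theorem 1′(ii), the drift reasoner misses each query of such drift with probability $o(1)$. There are $O(N)$ queries, so Markov's inequality gives the claim.

(ii) The guarantee follows from Theorem 1′(ii), because $X$ contains a copy of $X_H$.

For the converse, let $G_M$ consist of as many disjoint copies of $H$ as possible, with the remaining meanings isolated. Place one query in each copy. The set $J$ from Theorem 2′(i) touches $o(N)$ copies, and drift in the other copies is unchanged. Drift in a copy takes only finitely many values, so the threshold $\theta+o(1)$ is eventually equivalent to $\theta$. The expected fraction of answered queries is therefore at most $R_H+o(1)$. Some query is answered with at most this probability. $\square$

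## F Proofs: The Connectivity Problem

*Proof of Theorem 4′.*

**Achievability.** Take $k=\lambda(d+1)$. Choose $\theta<1$ larger than every value below 1 that the drift can take in $C$ or $\bar C$. Accept if $\hat\delta(w,w')\le\theta$. Under $h_1$, this happens with probability at least $R-o(1)$, since $a\to\alpha$. Under $h_2$, it happens with probability at most $kN^{\theta-1}$.

If the synonyms are given, use witnesses of at most $k$ words containing $\mathcal O(m)\cup\mathcal O(m')$, and identify each of these two sets before computing the deficiency. The partition in the proof of Theorem 1′(i) never separates synonyms, so the bound under $h_2$ still holds. This gives separation $\bar R-o(1)$.

**Converse.** Since $\gamma_n\le\bar\gamma_n$, it suffices to show $\bar\gamma_n\le\bar R+o(1)$. The law of the observation, including the given names, is unchanged if $X$ is relabeled by a permutation fixing $\mathcal O(m)\cup\mathcal O(m')$ pointwise. Below, "isomorphic" refers to such relabelings.

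For $d=1$, compare a single meaning edge $mm'$ with the empty graph. The two observations can be coupled to agree unless some true edge joins $\mathcal O(m)$ to $\mathcal O(m')$. That event has probability $\bar R+o(1)$.

Now let $d\ge2$. A *rod* is a path of $d-1$ meanings, with a head and a tail. Put $M=\Delta_n-1$. The disconnected graph $G_2$ consists of:

- $M$ rods attached by their heads to $m$;
- $M$ rods attached by their tails to $m'$;
- $\Theta(n)$ free rods, with any remaining meanings isolated.

Obtain $G_1$ by attaching one free rod, the *bridge*, by its head to $m$ and by its tail to $m'$.

The *state* of a rod is the set of true edges meeting its words. States are independent. Each kind of rod has boundedly many possible states, each with probability bounded away from zero.

Under $G_1$, condition on the state $F$ of the bridge. Let $\bar F$ be the result of identifying $\mathcal O(m)$ and $\mathcal O(m')$ to $w$ and $w'$. With probability $1-\bar R+o(1)$ we have $\delta_{\bar F}(w,w')=1$. It suffices to show that, for each such $F$, the observation is within $o(1)$ in total variation of the observation under $G_2$.

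Let the blocks of $\bar F$ be $P\ni w$, $P'\ni w'$ and $B_1,\dots,B_j$. By Lemma A.1(b), every $W\subseteq\{B_1,\dots,B_j\}$ satisfies
$$\alpha\,e(W\cup\{P,P'\})\le|W|.\tag{4}$$
This inequality is strict when $W\ne\emptyset$. For irrational $\alpha$ that is immediate. For $\alpha=1$, Lemma A.1(a) shows that there are no edges between blocks.

Split $F$ into four sets: the edges $F_P$ inside $P$, the edges $F_{P'}$ inside $P'$, the edges $F_0$ inside the $B_i$, and the crossing edges $F^\times$.

*Step 1: the crossing edges are invisible.* The set $F_0$ is a possible state of a free rod. So for some $L=\Theta(n)$, w.h.p. at least $L-1$ free rods have this state. Condition on all of $X$, with this event holding, and let $X^\circ=X\setminus F^\times$. Together with the bridge, these rods supply $L$ disjoint copies of each $B_i$. Each copy is a union of components of $X^\circ$.

For $s\in[L]^j$, let $F^\times(s)$ be the crossing edges moved so as to use copy $s_i$ of $B_i$. Every graph $X^\circ\cup F^\times(s)$ is isomorphic to $X$. We may therefore draw $s$ uniformly without changing the law of the observation.

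The density of $X^\circ\cup F^\times(s)\cup Z$ with respect to $X^\circ\cup Z$ has second moment
$$\mathbb E_{s,s'}\,q^{-|F^\times(s)\cap F^\times(s')|}\le\sum_W L^{-|W|}\,q^{-e(W\cup\{P,P'\})}.$$
Here $s'$ is an independent copy of $s$, and $W$ is the set of blocks on which they agree. By (4), the term $W=\emptyset$ equals 1 and every other term is $o(1)$. So deleting $F^\times$ changes the law of the observation by $o(1)$.

*Step 2: the remaining pieces look ordinary.* Consider $M'$ independent rods of one kind, and prescribe the state of one of them. The density of the resulting multiset of states, relative to its original law, is the number of rods in that state divided by its mean. The total variation distance is therefore $O(M'^{-1/2})$.

We apply this to both graphs, at a total cost of $o(1)$.

- Under $G_1$, with bridge state $F\setminus F^\times$, prescribe the empty state for one rod at $m$ and one rod at $m'$.
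- Under $G_2$, prescribe $F_P$ and $F_{P'}$ for those two rods, and $F_0$ for the now free bridge. Each of these is a possible state for its rod.

In both cases the three rods carry vertex-disjoint copies of $F_P$, $F_{P'}$ and $F_0$, and their other words are isolated. All remaining true edges have the same law. The two true graphs can thus be coupled to be isomorphic, which proves the converse.

**The explicit formula.** Each set $\mathcal O(\cdot)$ induces a graph of deficiency zero with probability $1-r$. When it does, identifying it changes no drift, by the remark after Lemma A.1. Applying this to the two end sets gives $\bar R-R\le2r$.

If all $d+1$ sets have deficiency zero, then both $C$ and $\bar C$ reduce to a path whose $i$-th link has multiplicity $K_i$. An optimal partition has connected parts, so this path has deficiency $\sum_i(1-\alpha K_i)_+$. Every smaller witness is disconnected. The drift between the ends is therefore
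$$\min\Big\{1,\ \sum_{i=1}^d(1-\alpha K_i)_+\Big\},$$
which gives the error bound $(d+1)r$.

Finally, suppose every cut of a graph has at least $2/\alpha$ edges. Then every partition into $i\ge2$ parts has at least $i/\alpha$ crossing edges, so the deficiency is zero. For large $\lambda$, a union bound over the smaller side of a cut gives
$$r\le\sum_{1\le s\le\lambda/2}\lambda^s\cdot\frac2\alpha\,(s\lambda)^{2/\alpha}\,\varepsilon_+^{\,s\lambda/2-2/\alpha}=e^{-\Omega(\lambda)}.$$
For $\lambda=1$ the graph is a single vertex, so $r=0$. $\square$
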